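\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily} \newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}}{\qquad\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\ep}{\varepsilon}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\res}{\mathrm{res}}
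\newcommand{\sv}{\mathrm{sv}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inn}{\operatorname{int}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\trn}{^{\scriptscriptstyle\top}}

\begin{document}

\title{The data-rate limit for state estimation of nonsmooth systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The critical channel capacity for observing a system with an error proportional to the initial error is its restoration entropy $h_{\res}$. For $C^1$-vector fields, it equals the maximal growth rate $h_{\sv}$ of the product of the expanding singular values of the linearized flow. We determine what remains of this formula for a locally Lipschitz vector field on a compact trapping region in $\R^n$, where the linearization exists almost everywhere. We prove that $h_{\sv}\le h_{\res}\le\max\{1,n-2\}\,h_{\sv}$ and that the constant is optimal. Thus the formula holds for all Lipschitz systems precisely when $n\le3$. For $n\ge4$, even the topological entropy can exceed $h_{\sv}$ by any factor below $n-2$. For continuous piecewise $C^1$ and for Lipschitz semialgebraic vector fields, we prove the formula in every dimension. Whenever it holds, the Lyapunov-type bound of Pogromsky and Matveev only requires their inequalities almost everywhere. For general Lipschitz systems of high dimension we show that this bound is false, and we prove a substitute.
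\end{abstract}

\section{Introduction}

When a sensor and a controller are connected by a digital channel, the controller can only keep track of the plant if the channel removes uncertainty at least as fast as the dynamics creates it. A basic task in networked control is to express the resulting threshold, the data-rate limit, in terms of the equations of the plant, and in a form that can be evaluated.

For a system $\dot x=f(x)$ with flow $(\phi_t)$ on a compact set $K$, Savkin \cite{Sav} and Matveev and Pogromsky \cite{MP2} identified the topological entropy $h_{\tp}$ as the limit for estimation with an arbitrarily small error. If the error is to stay below a fixed multiple of the initial error, the limit is the restoration entropy $h_{\res}$ of \cite{MP3}. If $f$ is of class $C^1$ and $K$ is forward-invariant and the closure of its interior, then by \cite[Thm.~11]{MP3}
\begin{equation}\label{eq_formula}
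 h_{\res}(\phi;K)=\lim_{t\to\infty}\frac1t\max_{x\in K}\sum_{i=1}^n\max\{0,\log_2\alpha_i(\rmD\phi_t(x))\},
\end{equation}
where the $\alpha_i$ are the singular values. This formula is what makes the limit accessible. Its right-hand side is bounded by the Lyapunov-type inequalities of Pogromsky and Matveev \cite{PMa}. Hafstein and Kawan \cite{HKa} turned these inequalities into semidefinite programs for piecewise affine Riemannian metrics and asked whether they approximate $h_{\res}$ arbitrarily well. Kawan, Matveev and Pogromsky \cite{KMP} proved that they do.

The formula, the bound and its converse all assume that $f$ is continuously differentiable. This excludes systems with saturations, dead zones, piecewise affine feedback laws or ReLU networks. Their flows are still Lipschitz, so the right-hand side of \eqref{eq_formula} makes sense with an essential supremum in place of the maximum. We denote it by $h_{\sv}$. The difficulty is that the data-rate limit is a worst-case quantity. A null set of trajectories can determine it, and along these trajectories the image of a small ball need not resemble an ellipsoid.

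In this paper, we prove that every locally Lipschitz vector field on $\R^n$ satisfies, on every compact trapping region,
\begin{equation}\label{eq_main}
 h_{\sv}(\phi;K)\le h_{\res}(\phi;K)\le\max\{1,n-2\}\,h_{\sv}(\phi;K),
\end{equation}
and that the constant cannot be lowered. In dimension at most three, Lipschitz continuity is therefore all that the formula needs. In every higher dimension, we construct systems whose topological entropy is nearly $(n-2)h_{\sv}$. They also violate the Douady--Oesterl\'e bound \cite{DOe} on the dimension of invariant sets. On the other hand, we prove $h_{\res}=h_{\sv}$ in every dimension for a class that contains all continuous piecewise $C^1$ and all locally Lipschitz semialgebraic vector fields. No transversality to the switching surfaces and no bound on the number of switchings is required.

For these systems, and for all Lipschitz systems with $n\le3$, it follows that the inequalities of \cite{PMa,HKa} bound the data-rate limit as soon as they hold almost everywhere. For general Lipschitz systems, we show that they can underestimate it by a factor proportional to $n$. We also give a modified inequality which is valid for every Lipschitz system.

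The closest earlier results on nonsmooth systems that we know of are of two kinds. For piecewise affine maps, possibly discontinuous, Buzzi \cite{Buz} and Kruglikov and Rypdal \cite{KRy} bound the topological entropy by a singular value rate plus a term accounting for the growing number of pieces that meet at one point. Our formula for continuous piecewise smooth vector fields has no such term. The theory of maps with singularities \cite{KSt} relates entropy to Lyapunov exponents for invariant measures that give little mass to neighborhoods of the singular set; see \cite{Pes} for a recent extension. A worst-case bound has to account for all the other measures as well. Our examples are inspired by Kaufman's rank-one map of a cube onto a square \cite{Kau}. The additional work consists in producing such behavior with an invertible flow, and without wasting a dimension.

The paper is organized as follows. Section \ref{sec_prelim} fixes the setting. In Section \ref{sec_est}, we describe the estimation problem and state the main results. The upper bounds are proved in Section \ref{sec_upper}, and the Lyapunov-type estimates in Section \ref{sec_lyap}. Section \ref{sec_ex} contains the two families of examples, and Section \ref{sec_concl} some open questions.

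\section{Preliminaries}\label{sec_prelim}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for closed balls, and $N(Y,r)$ for the least number of balls of radius $r$ that cover $Y$. The letter $c$ stands for positive constants that depend only on $n$, and $\log=\log_2$. For an $(n\times n)$ matrix $M$ with singular values $\alpha_1(M)\ge\dots\ge\alpha_n(M)$, we put
\[
 \omega(M):=\prod_{i=1}^n\max\{1,\alpha_i(M)\}=\max_{0\le k\le n}\|{\wedge^k}M\|.
\]
This function is submultiplicative. For each fixed $a>0$, the covering number $N(MB_1(0),a)$ equals $\omega(M)$ up to a factor that is bounded above and below in terms of $n$ and $a$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite.

\paragraph{Standing assumptions.} We consider
\begin{equation}\label{eq_ode}
 \dot x=f(x),\quad x\in\R^n,
\end{equation}
with a locally Lipschitz $f$, on a \emph{trapping region} $K$. By this we mean a nonempty compact forward-invariant set such that $K_0:=\phi_{t_0}(K)\subset\inn K$ for some $t_0>0$. The set $K_0$ is again compact and forward-invariant. After changing $f$ outside a neighborhood of $K$, we may assume that $f$ has a global Lipschitz constant $L>0$. Then $\phi_t$ and its inverse are $\rme^{L|t|}$-Lipschitz, and in particular they preserve null sets.

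\begin{lemma}\label{lem_reg}
Let $\NC$ be a Borel null set containing all points at which $f$ is not differentiable. Then almost every $x$ satisfies $\phi_t(x)\notin\NC$ for almost all $t\ge0$. At every such $x$, each $\phi_t$, $t\ge0$, is differentiable, and $t\mapsto\rmD\phi_t(x)$ is the fundamental matrix of $\dot\xi=\rmD f(\phi_t(x))\xi$.
\end{lemma}

\begin{proof}
Each set $\phi_t^{-1}(\NC)$ is null, so the first claim follows from Fubini's theorem. The difference $\xi(t)=\phi_t(x+h)-\phi_t(x)$ solves the linear equation up to a forcing term, which is bounded by $2L\rme^{Lt}|h|$ and is $o(|h|)$ for almost every $t$. Variation of constants and dominated convergence give the second claim.
\end{proof}

\paragraph{The growth rates.} As in \cite{MP3,Kaw}, the restoration entropy is
\[
 h_{\res}(\phi;K):=\lim_{t\to\infty}\frac1t\log p(t),\qquad p(t):=\limsup_{\delta\downarrow0}\,\sup_{x\in K}N\bigl(\phi_t(B_\delta(x)\cap K),\delta\bigr).
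\]
Requiring the covering balls to be centered in $K$ costs at most a factor $c$. Hence $p(t+s)\le c\,p(t)p(s)$, and the limit exists. Iterating the coverings produces spanning sets, so that $h_{\tp}(\phi;K)\le h_{\res}(\phi;K)$, with both entropies measured in bits. The \emph{singular value rate} is
\[
 h_{\sv}(\phi;K):=\lim_{t\to\infty}\frac1t\log W(t),\qquad W(t):=\operatorname*{ess\,sup}_{x\in K}\,\omega(\rmD\phi_t(x)).
\]
This limit exists because $W$ is submultiplicative. We omit the arguments $(\phi;K)$ when no confusion can arise.

\begin{lemma}\label{lem_lower}
We have $h_{\sv}\le h_{\res}$.
\end{lemma}

\begin{proof}
Let $x$ be a density point of $K$ at which $M=\rmD\phi_t(x)$ exists. As $\delta\downarrow0$, the sets $\delta^{-1}(\phi_t(B_\delta(x)\cap K)-\phi_t(x))$ converge to $MB_1(0)$ in the Hausdorff metric. Therefore $p(t)\ge N(MB_1(0),2)\ge\omega(M)/c$. This applies to almost every $x\in K$.
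\end{proof}

\section{The state estimation problem}\label{sec_est}

We use the model of \cite{MP2,HKa}. An encoder reads the state $x_t$ of \eqref{eq_ode} at integer times and sends symbols to an observer. In a time interval of length $T$, the channel can deliver $b_-(T)$ bits and cannot deliver more than $b_+(T)$ bits, where both ratios $b_\pm(T)/T$ tend to the \emph{capacity} $C$. Both parties know an estimate $\hat x_0\in K$ of the initial state $x_0\in K$ and a bound $\delta\ge|x_0-\hat x_0|$. The system is \emph{regularly observable} if there are an encoder, an observer and a constant $G$ such that
\[
 \sup_{t\ge0}|x_t-\hat x_t|\le G\delta
\]
for all such initial data with $\delta$ sufficiently small. The data-rate theorem of \cite{MP3} does not depend on differentiability. We recall its proof to make this plain.

\begin{theorem}
System \eqref{eq_ode} is regularly observable if $C>h_{\res}$, and it is not if $C<h_{\res}$.
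\end{theorem}

\begin{proof}
Let $C>h_{\res}$. For a large integer $T$, all small $\delta$ and all $a\in K$, we can fix a cover of $\phi_T(B_\delta(a)\cap K)$ by at most $2^{b_-(T)}$ balls of radius $\delta$ centered in $K$. Put $a_0=\hat x_0$. If $x_{kT}\in B_\delta(a_k)$, the encoder uses the next $T$ time units to name a ball $B_\delta(a_{k+1})$ of the cover that contains $\phi_T(x_{kT})$. Meanwhile, the observer outputs $\phi_{t-kT}(a_k)$. This gives $G=\rme^{LT}$. Conversely, the possible outputs of a regular observer at time $T$ are the centers of at most $2^{b_+(T+1)}$ balls of radius $G\delta$ that cover $\phi_T(B_\delta(\hat x_0)\cap K)$. Hence $h_{\res}\le C$.
\end{proof}

Our first two results give the optimal relation between this limit and the linearized flow.

\begin{theorem}\label{thm_main}
The inequalities \eqref{eq_main} hold for every locally Lipschitz vector field on $\R^n$ and every trapping region. In particular, $h_{\res}=h_{\sv}$ if $n\le3$.
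\end{theorem}

\begin{theorem}\label{thm_sharp}
For every $n\ge4$ and $\ep\in(0,1)$, there is a Lipschitz vector field on $\R^n$ with a trapping region $K$ such that
\[
 h_{\res}\ge h_{\tp}\ge(n-2-\ep)\,h_{\sv}>0.
\]
Moreover, $K$ contains a compact invariant set of Hausdorff dimension at least $n-1-\ep$, although the essential supremum over $K$ of $(\alpha_1\alpha_2\alpha_3^{\ep})(\rmD\phi_t)$ tends to zero exponentially as $t\to\infty$.
\end{theorem}

For a $C^1$-flow, the last property would bound the dimension by $2+\ep$, see \cite{DOe}. The following condition excludes the loss in Theorem \ref{thm_main}.

\begin{definition}\label{def_apa}
The vector field $f$ is \emph{almost piecewise affine} on $K$ if for every $\ep>0$ there are finitely many closed sets $X_j$ with union $K$ and matrices $A_j$ such that
\[
 |f(x)-f(y)-A_j(x-y)|\le\ep|x-y|\quad\text{for all }x,y\in X_j.
\]
\end{definition}

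\begin{theorem}\label{thm_apa}
If $f$ is locally Lipschitz and almost piecewise affine on a trapping region $K\subset\R^n$, then $h_{\res}=h_{\sv}$.
\end{theorem}

\begin{remark}
Suppose that $f$ is continuous and piecewise $C^1$, in the sense that at each point it agrees with one of finitely many $C^1$-vector fields $f_i$ on $\R^n$. Then $f$ is locally Lipschitz, and Definition \ref{def_apa} is satisfied by the intersections of the sets $K\cap\{f=f_i\}$ with small closed cubes.
\end{remark}

\begin{remark}
Locally Lipschitz semialgebraic vector fields are also almost piecewise affine. By \cite{Kur}, every bounded semialgebraic set is a finite union of pieces in which any two points $x,y$ are joined by a curve of length at most $c|x-y|$. Now $f$ is $C^1$ on an open dense semialgebraic subset of a ball containing $K$. Split this subset into finitely many semialgebraic sets on which $\rmD f$ is within $\ep/c$ of a constant, and split these into pieces as above. Integration along the curves gives the required inequality on each piece, hence on its closure.
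\end{remark}

\section{Upper bounds on restoration entropy}\label{sec_upper}

We first outline the idea. At a prescribed scale, a trajectory may stay forever in a region where the flow is far from linear, for instance at distance about $\delta$ from a corner of the switching set. But it cannot do so at many scales simultaneously. We are free to follow each trajectory at a finer scale of our choice, since the price of the refinement is paid only once. We therefore assign to each trajectory a scale at which it is well behaved most of the time.

\subsection{The choice of scale}

\begin{lemma}\label{lem_scale}
Let $T>0$. Suppose that for every sufficiently small $r>0$ we are given a family of subsets of $K_0$, called $r$-cells, and a set of points of $K_0$, called $r$-good. Assume that there are constants $B,D,J\ge1$ and $\vartheta\in(0,1)$, independent of $r$, with the following properties.
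\begin{enumerate}
\item[(C1)] Every subset of $K_0$ of diameter at most $r$ is an $r$-cell, and every $r$-cell has diameter at most $Dr$.
\item[(C2)] The $r$-good points of any $r$-cell are mapped by $\phi_T$ into a union of at most $B$ $r$-cells.
\item[(C3)] For every $y\in K_0$ and every small $\delta$, there are at most $J$ integers $k\ge1$ such that $y$ is not $\vartheta^k\delta$-good.
\end{enumerate}
Then $h_{\res}\le T^{-1}\log B$.
\end{lemma}

\begin{proof}
By (C1), the $\phi_T$-image of a whole $r$-cell is covered by $B':=c(D\rme^{LT})^n$ $r$-cells. Fix integers $M\ge2J$ and $m\ge1$, and let $Y=\phi_{t_0}(B_\delta(x)\cap K)$ with $x\in K$. For $y\in Y$ and $1\le k\le M$, put
\[
 I_k(y):=\{0\le i<m:\ \phi_{iT}(y)\text{ is not }\vartheta^k\delta\text{-good}\}.
\]
By (C3), we have $\sum_k\#I_k(y)\le Jm$. Hence $Y$ is the union of the sets $Y_{k,I}=\{y\in Y:I_k(y)=I\}$ with $\#I\le Jm/M$. There are at most $M2^{mH(J/M)}$ of them, where $H$ is the binary entropy function.

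Each $Y_{k,I}$ is covered by $C_M$ cells of scale $\vartheta^k\delta$, with $C_M$ independent of $\delta$, $x$ and $m$. In passing from $\phi_{iT}(Y_{k,I})$ to $\phi_{(i+1)T}(Y_{k,I})$, the number of cells needed grows by a factor of at most $B$ if $i\notin I$, and at most $B'$ otherwise. Each of the final cells is covered by $cD^n$ balls of radius $\delta$. Consequently,
\[
 p(t_0+mT)\le cD^nC_MM\,2^{mH(J/M)}B^m(B')^{Jm/M}.
\]
Letting $m\to\infty$ gives $Th_{\res}\le\log B+H(J/M)+(J/M)\log B'$. Now let $M\to\infty$.
\end{proof}

In the rest of this section, we fix $T>0$ and write $E=\rme^{LT}$ and $W=W(T)$. We only consider $r$ so small that $B_{2r}(y)\subset K$ for all $y\in K_0$.

\subsection{Almost piecewise affine vector fields}

\begin{proof}[Proof of Theorem \ref{thm_apa}]
Choose $\ep>0$ such that
\begin{equation}\label{eq_eps}
 2E\ep\le1\quad\text{and}\quad\ep E\bigl(T(2L+6E)+4LE\bigr)\le1,
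\end{equation}
and let $X_1,\dots,X_\ell$ be the corresponding sets of Definition \ref{def_apa}. The $r$-cells are the subsets of $K_0$ of diameter at most $r$. We call $y$ $r$-good if the set
\[
 S(y,r):=\bigl\{t\in[0,T]:\ \ep r\le\dist(\phi_t(y),X_j)\le r/\ep\text{ for some }j\bigr\}
\]
has measure at most $\ep$. For $r_k=\ep^{3k}\delta$, the intervals $[\ep r_k,r_k/\ep]$ are disjoint. So the measures of the sets $S(y,r_k)$ sum to at most $\ell T$, and (C3) holds with $J=1+\ell T/\ep$.

To verify (C2), consider a nonempty $r$-cell $Z$. By Lemma \ref{lem_reg}, there is $x\in K$ with $Z\subset B_{2r}(x)$ and $\omega(\rmD\phi_T(x))\le W$ such that, for almost every $t$, the point $x(t)=\phi_t(x)$ is a point of differentiability of $f$ and a density point of each $X_j$ that contains it. At these times, $A(t)=\rmD f(x(t))$ satisfies $\|A(t)-A_j\|\le\ep$ whenever $x(t)\in X_j$.

Let $y\in Z$ be $r$-good, put $y(t)=\phi_t(y)$, and let
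\[
 e(t):=f(y(t))-f(x(t))-A(t)(y(t)-x(t)).
\]
Since $|y(t)-x(t)|\le2Er$, we have $|e(t)|\le4LEr$ almost everywhere. Now let $t\notin S(y,r)$, and choose $j$ with $x(t)\in X_j$. Then $\dist(y(t),X_j)\le2Er\le r/\ep$, and so this distance is in fact smaller than $\ep r$. Replacing $y(t)$ by a nearest point $q\in X_j$ changes $e(t)$ by at most $2L\ep r$, and $|q-x(t)|\le3Er$. Hence $|e(t)|\le(2L+6E)\ep r$ for almost all such $t$. By variation of constants and \eqref{eq_eps},
\[
 |\phi_T(y)-\phi_T(x)-\rmD\phi_T(x)(y-x)|\le E\int_0^T|e(t)|\,\rmd t\le r.
\]
Thus the good points of $Z$ are mapped into the $r$-neighborhood of a translate of $\rmD\phi_T(x)B_{2r}(0)$. This proves (C2) with $B=cW$. Lemma \ref{lem_scale} gives $h_{\res}\le T^{-1}\log(cW(T))$, and we conclude by letting $T\to\infty$ and using Lemma \ref{lem_lower}.
\end{proof}

\subsection{General Lipschitz vector fields}

A Lipschitz flow need not be close to linear at any scale. We gain one dimension because it is almost linear in the direction of $f$, at scales that are small compared with $|f|$. We gain a second one because the image of a transversal disc is controlled by its volume and its boundary.

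\medskip
\begin{proof}[Proof of Theorem \ref{thm_main}]
By Lemma \ref{lem_lower}, it suffices to verify the hypotheses of Lemma \ref{lem_scale} with $B=cW^{\max\{1,n-2\}}$ and to let $T\to\infty$. For $n=1$ this is immediate, with all points good, since $\phi_T$ is $W$-Lipschitz on intervals contained in $K$. So let $n\ge2$. We use a parameter $Q>1$ that is sufficiently large in terms of $n$, $L$ and $T$. The constants in $O(\cdot)$ depend only on these three numbers.

{\bf Step 1: Cells and good points}\\
A set $Z\subset K_0$ is an $r$-cell if either its diameter is at most $r$, or $|f|\ge r$ on $Z$ and there is $z\in Z$ with
\begin{equation}\label{eq_cyl}
 |y-z|\le Er\quad\text{and}\quad\dist(y-z,\R f(z))\le r\qquad\text{for all }y\in Z.
\end{equation}
A point $y$ is $r$-good if $|f(y)|\notin[r/Q,Qr]$. Then (C1) holds with $D=2E$, and (C3) holds with $\vartheta=Q^{-3}$ and $J=1$.

Let $Y\neq\emptyset$ be the set of good points of a cell $Z$. If $|f|<r/Q$ on $Y$, then $Z$ has diameter at most $r$, and the points of $Y$ move by $O(r/Q)$ in time $T$. In this case $c$ cells cover $\phi_T(Y)$. Otherwise, $|f|>Qr$ somewhere on $Z$, and hence $|f|\ge Qr/2$ on all of $Z$. For both types of cells, there is then a point $z\in Z$ satisfying \eqref{eq_cyl}. Put
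\[
 \sigma:=|f(z)|,\qquad e:=f(z)/\sigma,\qquad w:=f(\phi_T(z))/\sigma,\qquad a:=\max\{1,|w|\}.
\]
Since $\phi_T$ is $E$-bi-Lipschitz and commutes with the flow, $E^{-1}\le|w|\le E$.

{\bf Step 2: The direction of the flow}\\
Let $|q-z|\le2r$ and $|s|\le2E^2r$. We have $s/\sigma=O(1/Q)$, $f(q)/\sigma=e+O(1/Q)$ and $f(\phi_T(q))/\sigma=w+O(1/Q)$. Therefore
\[
 \phi_{s/\sigma}(q)=q+se+O(|s|/Q),\qquad\phi_{s/\sigma}(\phi_T(q))=\phi_T(q)+sw+O(|s|/Q).
\]
Applying $\phi_T$ to the first equation yields
\begin{equation}\label{eq_lin}
 \phi_T(q+se)=\phi_T(q)+sw+O(|s|/Q).
\end{equation}
In particular, $\rmD\phi_T(q)e=w+O(1/Q)$ wherever the derivative exists. It follows that $a\le2W$, so $\ell:=2W/a\ge1$.

{\bf Step 3: A transversal disc}\\
By Fubini's theorem, there is $|s_0|\le r$ such that $\rmD\phi_T$ exists and satisfies $\omega(\rmD\phi_T)\le W$ at almost every point of the $(n-1)$-dimensional disc
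\[
 \Delta:=\{z+s_0e+v:\ v\perp e,\ |v|\le r\}.
\]
Let $\pi$ be the orthogonal projection onto $w^\perp$ and $g:=\pi\circ\phi_T|_\Delta$. This map is injective. Indeed, if $g(q)=g(q')$, then $\phi_T(q')=\phi_T(q)+sw$ with $|s|\le E^2|q-q'|$. Since $q-q'\perp e$, \eqref{eq_lin} gives
\[
 |q-q'|\le|q+se-q'|\le E\,|\phi_T(q+se)-\phi_T(q')|=O(|q-q'|/Q),
\]
and so $q=q'$.

Let $M=\rmD\phi_T(q)$ with $q\in\Delta$ and $\omega(M)\le W$, and let $v_1,\dots,v_k\perp e$ be orthonormal. The number $V=|\pi Mv_1\wedge\dots\wedge\pi Mv_k|$ satisfies $V\le W$ and
\[
 |w|V=|w\wedge Mv_1\wedge\dots\wedge Mv_k|\le|Me\wedge Mv_1\wedge\dots\wedge Mv_k|+O(1/Q)\le2W.
\]
Thus $V\le\ell$. The case $k=1$ shows that $g$ is $\ell$-Lipschitz, and the case $k=n-1$ shows that $g(\Delta)$ has volume at most $c\ell r^{n-1}$.

Tile $w^\perp$ by cubes of diameter $r/4$. By invariance of domain, the boundary of $g(\Delta)$ lies in $g(\partial\Delta)$. So a cube that meets $g(\Delta)$ is either contained in it or meets $g(\partial\Delta)$. There are at most $c\ell$ cubes of the first kind. There are at most $c\ell^{n-2}$ of the second kind, because $\partial\Delta$ is an $(n-2)$-sphere of radius $r$.

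{\bf Step 4: Covering the image}\\
Every $y\in Z$ has the form $q+se$ with $q\in\Delta$ and $|s|\le2Er$. By \eqref{eq_lin}, $\pi(\phi_T(y))$ lies within $r/8$ of $g(\Delta)$, and $|\phi_T(y)-\phi_T(z)|\le5aEr$. We can therefore split $\phi_T(Z)$ into at most $ca(\ell+\ell^{n-2})$ sets whose projections onto $w^\perp$ have diameter at most $r/2$ and whose projections onto $\R w$ have diameter at most $Er/2$. On $\phi_T(Z)$ we have $f/\sigma=w+O(1/Q)$. Hence $|f|\ge r$ there, and each of these sets satisfies \eqref{eq_cyl} with respect to any of its points. So they are $r$-cells. Finally, $a\ell=2W$ and $a,\ell\ge1$ imply
\[
 a(\ell+\ell^{n-2})\le2(2W)^{\max\{1,n-2\}}.
\]
This proves (C2).
\end{proof}

\section{Lyapunov-type estimates}\label{sec_lyap}

Let $P$ be a Lipschitz function on a neighborhood of $K$ with values in the symmetric positive definite matrices. A dot denotes the derivative in the direction of $f$. For almost every $x\in K$, we can form
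\[
 A(x):=\rmD f(x)\trn P(x)+P(x)\rmD f(x)+\dot P(x)
\]
and the roots $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ of $\det[A(x)-\lambda P(x)]=0$. The following theorem extends the bound of \cite{PMa,MP3}.

\begin{theorem}\label{thm_lyap}
Let $\Lambda\ge0$, and let $v_1,\dots,v_n$ be Lipschitz functions on a neighborhood of $K$ such that
\begin{equation}\label{eq_lyap}
 \lambda_1(x)+\dots+\lambda_d(x)+\dot v_d(x)\le\Lambda\quad\text{for }1\le d\le n\text{ and almost all }x\in K.
\end{equation}
Then $h_{\sv}\le\Lambda/(2\ln2)$. If $n\le3$ or $f$ is almost piecewise affine on $K$, then $h_{\tp}\le h_{\res}\le\Lambda/(2\ln2)$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem_reg} with a null set that contains the points of $K$ at which \eqref{eq_lyap} fails or one of $f,P,v_d$ is not differentiable. For almost every $x\in K$ and every $(n\times d)$ matrix $U_0$ with orthonormal columns, $U(t)=\rmD\phi_t(x)U_0$ then satisfies, for almost all $t$,
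\[
 \frac{\rmd}{\rmd t}\ln\det(U\trn PU)=\tr\bigl[(U\trn PU)^{-1}U\trn AU\bigr]\le\lambda_1+\dots+\lambda_d\le\Lambda-\dot v_d.
\]
Here the functions are evaluated at $\phi_t(x)$, and the first inequality is Ky Fan's. Integration shows that $\rme^{-\Lambda t/2}W(t)$ is bounded. The second claim follows from Theorems \ref{thm_main} and \ref{thm_apa}.
\end{proof}

Some restriction on $f$ or $n$ is needed for the second claim, as we prove in Section \ref{sec_ex2}.

\begin{theorem}\label{thm_false}
There is an absolute constant $\Lambda_0$ with the following property. For every $n\ge4$, some Lipschitz vector field on $\R^n$ has a trapping region on which \eqref{eq_lyap} holds with $P=I$, $v_d=0$ and $\Lambda=\Lambda_0$, whereas $h_{\tp}\ge(n-3)/2$.
\end{theorem}

The bound can be repaired by majorizing $A(x)$ continuously before summing the eigenvalues.

\begin{theorem}\label{thm_repair}
Let $f$ be locally Lipschitz with a trapping region $K$, and let the metric $P$ and a function $v$ be of class $C^1$ near $K$. Let $\Gamma$ be a continuous function on $K$ with values in the symmetric positive semi-definite matrices. If
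\[
 A(x)\preceq\Gamma(x)\ \text{ for almost all }x\in K,\qquad\tr\bigl(P(x)^{-1}\Gamma(x)\bigr)+\dot v(x)\le\Lambda\ \text{ for all }x\in K,
\]
then $h_{\res}\le\Lambda/(2\ln2)$.
\end{theorem}

If $f$ is $C^1$, one may take for $\Gamma$ the positive part of $A$ relative to $P$, and the trace becomes $\sum_i\max\{0,\lambda_i\}$. The proof does not linearize the flow. It rests on the following lemma, an anisotropic variant of the entropy calculation used by Aishwarya and Li \cite{ALi} for contracting configurations of points.

\begin{lemma}\label{lem_gauss}
Let $\xi_1,\dots,\xi_N:[0,T]\to\R^n$ be $C^1$-curves and let $\Gamma_t\succeq0$ depend continuously on $t$. Assume that
\[
 \frac{\rmd}{\rmd t}|\xi_i-\xi_j|^2\le(\xi_i-\xi_j)\trn\Gamma_t(\xi_i-\xi_j)\quad\text{for all }i,j.
\]
If $|\xi_i(0)|\le a_0$ for all $i$ and $|\xi_i(T)-\xi_j(T)|\ge a_1>0$ for $i\ne j$, then $\ln N\le\frac12\int_0^T\tr\Gamma_t\,\rmd t+C(n,a_0,a_1)$.
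\end{lemma}

\begin{proof}
Let $X=\xi_i(t)$ with a uniformly distributed index $i$, and let $Y=X+Z$ with an independent standard Gaussian vector $Z$. Denote the density of $Y$ by $\rho_t$ and put $h(t)=-\int\rho_t\ln\rho_t$. Since $\rho_t$ is a finite mixture of Gaussians, we may differentiate under the integral and integrate by parts. From
\[
 \partial_t\rho_t=-\operatorname{div}\bigl(\rho_t\,\EE[\dot X\mid Y=\cdot\,]\bigr),\qquad\nabla\ln\rho_t(Y)=\EE[X\mid Y]-Y
\]
and $\EE\langle\dot X,Z\rangle=0$, we obtain
\[
 \dot h=\EE\bigl\langle\dot X,X-\EE[X\mid Y]\bigr\rangle=\tfrac12\,\EE\langle\dot X-\dot X',X-X'\rangle.
\]
Here $X'=\xi_{i'}(t)$, where $i$ and $i'$ are independent and identically distributed given $Y$. By the hypothesis, $\dot h\le\frac12\tr(\Gamma_t\,\EE\Cov(X\mid Y))$. Moreover, $\EE\Cov(X\mid Y)=\EE\Cov(Z\mid Y)\preceq I$, and hence $\dot h\le\frac12\tr\Gamma_t$. At time $0$, the covariance of $Y$ is at most $(1+a_0^2)I$, so $h(0)\le\frac n2\ln(2\pi\rme(1+a_0^2))$. At time $T$, the separation gives $\rho_T\le C(n,a_1)/N$, so $h(T)\ge\ln N-\ln C(n,a_1)$.
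\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_repair}]
Let $\ep>0$. The functions $P$, $\dot P$ and $\Gamma$ are uniformly continuous on $K$, and $\|\rmD f\|\le L$. Hence there is $\kappa>0$ such that, for all $x\in K_0$ and almost all $q\in B_{2\kappa}(x)$,
\[
 \rmD f(q)\trn P(x)+P(x)\rmD f(q)+\dot P(x)\preceq\Gamma(x)+\ep P(x).
\]
This inequality is preserved on $B_\kappa(x)$ when $f$ is mollified at a small scale. Integrating along segments and passing to the limit, we find for $y,y'\in B_\kappa(x)$ and $u=y-y'$ that
\begin{equation}\label{eq_incr}
 2u\trn P(x)(f(y)-f(y'))+u\trn\dot P(x)u\le u\trn(\Gamma(x)+\ep P(x))u.
\end{equation}
Fix $T$, a small $\delta$ and $x_0\in K$, and put $x(t)=\phi_{t_0+t}(x_0)$. Choose $y_1,\dots,y_N\in B_\delta(x_0)\cap K$ whose images form a maximal $\delta$-separated subset of $\phi_{t_0+T}(B_\delta(x_0)\cap K)$. By \eqref{eq_incr}, Lemma \ref{lem_gauss} applies to
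\[
 \xi_i(t)=\delta^{-1}P(x(t))^{1/2}\bigl(\phi_{t_0+t}(y_i)-x(t)\bigr),\qquad\Gamma_t=(P^{-1/2}\Gamma P^{-1/2})(x(t))+\ep I,
\]
with $a_0,a_1$ independent of $T$, $\delta$ and $x_0$. Thus $\ln p(t_0+T)\le\frac12(\Lambda+n\ep)T+\max_K|v|+C(n,a_0,a_1)$. Let $T\to\infty$ and then $\ep\to0$.
\end{proof}

\section{Two examples}\label{sec_ex}

\subsection{Optimality of the constant $n-2$}

Put $m=n-2$ and write the points of $\R^{m+1}$ as $(x,u)$ with $x\in\R^m$. The flow will be the suspension of a map of $\R^{m+1}$. This map is a horseshoe with $m$ expanding directions, preceded by a map that fixes the horseshoe pointwise and has derivative nearly of rank one almost everywhere.

Let $\GC$ be the set of time-one maps of equations $\dot y=X(\theta,y)$ on $\R^{m+1}$, where $X$ is locally Lipschitz on $[0,1]\times\R^{m+1}$ and globally Lipschitz in $y$, uniformly in $\theta$. After a reparametrization of time, we may assume that $X$ vanishes for $\theta$ near $0$ and $1$. Hence $\GC$ is a group of bi-Lipschitz maps.

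We call a Lipschitz map $\Phi$ \emph{elementary} if it changes only one coordinate, and the new coordinate is an increasing function of the old one, with slope bounded below by a positive constant. The maps $\Phi_\theta=(1-\theta)\id+\theta\Phi$ are then uniformly bi-Lipschitz. Taking $X(\theta,\cdot)=(\Phi-\id)\circ\Phi_\theta^{-1}$ shows that $\Phi\in\GC$.

Let $b\ge8$ be a multiple of $4$, and put
\[
 \DC:=\{0,4,8,\dots,b-4\},\qquad\CC:=\Bigl\{\sum_{j\ge1}a_jb^{-j}:\ a_j\in\DC\Bigr\}\subset[0,1].
\]
In this subsection, $C$ denotes constants that depend only on $b$ and $m$.

\begin{lemma}\label{lem_flat}
For every $\eta>0$ there is $\Psi\in\GC$ that fixes $\CC^m\times\{0\}$ pointwise and satisfies $\alpha_1(\rmD\Psi)\le C$ and $\alpha_2(\rmD\Psi)\le\eta$ almost everywhere. The constant $C$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
We proceed in three steps.

{\bf Step 1: Rounding at a variable scale}\\
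For $k\ge1$, let $\CC_k$ be the set of sums $\sum_{j=1}^ka_jb^{-j}$ with $a_j\in\DC$. For $k\le0$, let $\CC_k=\{0\}$. Distinct points of $\CC_k$ are at least $4b^{-k}$ apart, and $\CC\subset\CC_k+[0,b^{-k}]$. Let $R_k:\R\to\R$ be the continuous function that equals $a$ on $[a-b^{-k},a+2b^{-k}]$ for each $a\in\CC_k$, is affine on the bounded gaps between these intervals, and has slope $1$ on the two unbounded gaps. It is nondecreasing and $4$-Lipschitz, and $|R_k(s)-s|\le2b^{-k}$.

Define $R(s,u)=R_k(s)$ for $|u|=b^{-k-1}$, interpolate affinely in $u$ between consecutive levels, and put $R(s,0)=s$. Then $R$ is nondecreasing and $4$-Lipschitz in $s$, and $8b$-Lipschitz in $u$. For $b^{-k-2}\le|u|\le b^{-k-1}$ it is a combination of $R_k$ and $R_{k+1}$, both of which are locally constant on $\{\dist(\cdot,\CC)<b^{-k-1}\}$. For $x\in\R^m$, we apply $R(\cdot,u)$ to each coordinate and put $\varrho(x)=\max_j\dist(x_j,\CC)$. Then
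\begin{equation}\label{eq_round}
 \partial_xR(x,u)=0\ \text{ if }\varrho(x)<|u|,\qquad|R(x,u)-x|\le C_0|u|,\quad C_0:=8b\sqrt m.
\end{equation}

{\bf Step 2: Moving points into the cone $\{u>\varrho(x)\}$}\\
Let $\kappa=5C_0+1$, and let $(\psi_t)$ be the flow of the globally Lipschitz system
\[
 \dot x=R(x,\min\{u,0\})-x,\qquad\dot u=\kappa\bigl(\max\{2\varrho(x),-u\}-\max\{u,0\}\bigr).
\]
It fixes $\CC^m\times\{0\}$ pointwise. We follow a trajectory that starts with $\varrho(x)>0$ and to which Lemma \ref{lem_reg} applies. This excludes only a null set of initial points. There are three regions to consider.

In the open set $\Omega=\{u<-2\varrho(x)\}$ we have $\dot u=-\kappa u$. By \eqref{eq_round}, the Jacobian of the vector field there is
\[
 \begin{pmatrix}-I&\partial_uR\\0&-\kappa\end{pmatrix}.
\]
Since $\kappa\ge2$ and $|\partial_uR|\le C_0$, the fundamental matrix over a stay of length $t$ has norm at most $C\rme^{-t}$. If the trajectory leaves $\Omega$, it does so at a point with $u=-2\varrho(x)<0$.

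Where $\varrho>0$ and $-3\le u/\varrho\le0$, we have $\dot u\ge2\kappa\varrho$ and $|\dot\varrho|\le3C_0\varrho$. So $\varrho$ stays positive there, and $\frac{\rmd}{\rmd t}(u/\varrho)\ge2\kappa-9C_0\ge2$ almost everywhere. Hence a trajectory in the region $\{-2\varrho\le u<0\}$ does not return to $\Omega$ and reaches $u=0$ within time $1$. This passage contributes at most a factor $C$ to the derivative.

In the half-space $\{u\ge0\}$, the component $x$ is constant and $u(t)=\rme^{-\kappa t}u(0)+2(1-\rme^{-\kappa t})\varrho(x)$. The half-space is thus forward-invariant, the fundamental matrix is bounded there, and $u>\varrho(x)$ from time $1$ on.

Let $\tau\ge2$, and let $t_-$ be the time spent in $\Omega$ during $[0,\tau]$. We have shown that $\|\rmD\psi_\tau\|\le C\rme^{-t_-}$, and that the trajectory lies in $\{u>\varrho(x)\}$ at time $\tau$ if $t_-\le\tau-2$.

{\bf Step 3: Squeezing the cone}\\
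The map $\chi(x,u)=\bigl(\rme^{-\tau}x+(1-\rme^{-\tau})R(x,u),u\bigr)$ is a composition of elementary maps. It fixes $\{u=0\}$ pointwise and is $C$-Lipschitz. By \eqref{eq_round}, on $\{u>\varrho(x)\}$ its derivative is within $\rme^{-\tau}$ of a matrix of rank one. Put $\Psi=\chi\circ\psi_\tau$. Then $\alpha_1(\rmD\Psi)\le C$. If $t_-\le\tau-2$, we have $\alpha_2(\rmD\Psi)\le\alpha_2(\rmD\chi)\|\rmD\psi_\tau\|\le C\rme^{-\tau}$. Otherwise, $\|\rmD\Psi\|\le C\rme^{2-\tau}$. It remains to choose $\tau$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sharp}]
Fix an integer $N\ge2$.

{\bf Step 1: A horseshoe}\\
Let $q:\R\to\R$ be a $2$-Lipschitz function that equals $a$ on $[a,a+1]$ for each $a\in\DC$. Consider the planar map
\[
 (s,u)\mapsto\bigl(bs-q(\tilde u),\,b^{-N}\tilde u\bigr),\qquad\tilde u:=u+q(bs),
\]
which is a composition of four elementary maps. If $s\in\CC$ has first digit $a$ and $u\in[0,1]$, the image is $(bs-a,b^{-N}(a+u))$. Let $S\in\GC$ apply this map to $(x_1,u),\dots,(x_m,u)$ in turn. If the two arguments of the planar map change by at most $\delta$, its first component changes by at most $(5b+2)\delta$ and its second by at most $\delta$. Hence $S$ is $6b$-Lipschitz in the maximum norm.

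Let $\CC'$ consist of the points of $\CC$ whose digits vanish at the positions divisible by $N$, and $\CC''$ of those whose digits vanish at all other positions. The set $\Sigma=(\CC')^m\times\CC''$ satisfies $S^N(\Sigma)\subset\Sigma$, and on it $S^N$ shifts the digits of each $x_j$ by $N$ places. It therefore has a full shift on $(b/4)^{m(N-1)}$ symbols as a factor, and
\begin{equation}\label{eq_ent}
 h_{\tp}(S^N;\Sigma)\ge m(N-1)\log(b/4).
\end{equation}

{\bf Step 2: Hiding all but one expanding direction}\\
Let $\zeta:\CC\to\CC''$ set the digits at the positions not divisible by $N$ to zero. If two points of $\CC$ first differ at position $j$, their distance is at least $3b^{-j}$, and their images differ by at most $b^{1-j}$. So $\zeta$ extends to a $b$-Lipschitz function on $\R$. The map
\[
 \Theta(x,u):=(x_1+u,\,x_2,\dots,x_m,\,u-\zeta(x_1+u))
\]
belongs to $\GC$ and is $C$-bi-Lipschitz. On $\Sigma$, the digits of $u$ fill the vacant positions of $x_1$, so $\Theta(\Sigma)\subset\CC^m\times\{0\}$. With $\Psi$ from Lemma \ref{lem_flat}, put
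\[
 F:=\Upsilon\circ S^N\circ\Theta^{-1}\circ\Psi\circ\Theta\in\GC.
\]
Here $\Upsilon$ applies to each coordinate the continuous function that is the identity on $[-1,1]$ and has a constant slope in $(0,1)$ outside this interval. Once $\Psi$ is chosen, we take this slope so small that $F(\QC)\subset\inn\QC$, where $\QC=[-2,2]^{m+1}$. Then $F=S^N$ on $\Sigma$, and almost everywhere
\[
 \alpha_1(\rmD F)\le M:=C(6b)^N,\qquad\alpha_2(\rmD F)\le M\eta,
\]
with $C\ge1$. We choose $\eta$ such that $M(M\eta)^\ep\le1/2$. In particular, $M\eta\le1$.

{\bf Step 3: Suspension}\\
Extend a vector field $X$ that generates $F$ periodically in $\theta$, and let $(\phi_t)$ be the flow of $\dot\theta=1$, $\dot y=X(\theta,y)$ on $(\R/\Z)\times\R^{m+1}$. The map $\Xi(\theta,y)=\phi_\theta(0,y)$, defined on $\R\times\R^{m+1}$, is locally bi-Lipschitz and open. It satisfies
\begin{equation}\label{eq_susp}
 \phi_t(\Xi(\theta,y))=\Xi(\theta+t,y),\qquad\Xi(\theta+1,y)=\Xi(\theta,F(y)).
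\end{equation}
The compact set $K=\Xi([0,1]\times\QC)=\Xi([0,\infty)\times\QC)$ is a trapping region, because $\phi_2(K)\subset\Xi((0,\infty)\times\inn\QC)$. For large $u_0$, the map
\[
 (\theta,x,u)\mapsto\bigl(x,\,(u_0+u)\cos2\pi\theta,\,(u_0+u)\sin2\pi\theta\bigr)
\]
embeds a neighborhood of $K$ smoothly into $\R^n$. We transport the vector field and cut it off away from $K$. This affects neither the growth rates nor the dimensions.

The singular values of the derivative of $(\theta,y)\mapsto(\theta,F(y))$ are at most $M,1,M\eta,\dots,M\eta$. The functions $\omega$ and $\alpha_1\alpha_2\alpha_3^\ep=\|\wedge^2\|^{1-\ep}\|\wedge^3\|^\ep$ are submultiplicative. So \eqref{eq_susp} gives a constant $C'$ such that, for all $t\ge0$ and almost everywhere on $K$,
\[
 \omega(\rmD\phi_t)\le C'M^t,\qquad(\alpha_1\alpha_2\alpha_3^\ep)(\rmD\phi_t)\le C'2^{-t}.
\]
Thus $h_{\sv}\le\log M$, while $h_{\tp}(\phi;K)$ is at least the right-hand side of \eqref{eq_ent}. By Theorem \ref{thm_main}, $h_{\sv}>0$. Hence
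\[
 \frac{h_{\tp}}{h_{\sv}}\ge\frac{m(N-1)\log(b/4)}{N\log(6b)+\log C}.
\]
Since $C$ does not depend on $N$, this exceeds $m-\ep$ if we choose first $b$ and then $N$ large.

Finally, $\Sigma_\infty=\bigcap_{k\ge0}F^k(\Sigma)$ is compact, satisfies $F(\Sigma_\infty)=\Sigma_\infty$, and projects onto the self-similar set $(\CC')^m$. The latter has Hausdorff dimension $m(N-1)\log(b/4)/(N\log b)\ge m-\ep$. Therefore the invariant set $\Xi([0,1]\times\Sigma_\infty)$ has dimension at least $m+1-\ep=n-1-\ep$.
\end{proof}

\subsection{Failure of the Lyapunov-type bound}\label{sec_ex2}

In the previous example, we controlled the derivative of the flow over long times, but not the derivative of the vector field. In high dimension we can control the latter, because the unit ball then contains exponentially many well-separated points.

\medskip
\begin{proof}[Proof of Theorem \ref{thm_false}]
Let $n=2m+2$. For odd $n$, we append a contracting coordinate $\dot s=-s$ with $|s|\le1$. Let $\PC$ be a maximal $\frac12$-separated subset of $B_1(0)\subset\R^m$. Comparison of volumes gives $2^m\le\#\PC\le5^m$. Put $\gamma=1/20$ and
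\[
 \EC:=\Bigl\{\sum_{k\ge0}\gamma^kp_k:\ p_k\in\PC\Bigr\},\qquad a(x):=\sum_{p\in\PC}\chi(|x-p|)\,p,
\]
where $\chi$ equals $1$ on $[0,\frac18]$, vanishes on $[\frac14,\infty)$ and is affine in between. The set $\EC$ is null, and on it $a$ returns the first digit $p_0$. The function $a$ is supported in $B_{5/4}(0)$, and almost everywhere $\rmD a$ has rank at most $1$ and norm at most $8$. Let $\EC_k$ be the set of sums $\sum_{j<k}\gamma^jp_j$, with $\EC_0=\{0\}$, and define
\[
 R(x):=\sum_{k\ge0}\ \sum_{y\in\EC_k}\gamma^k\,a\bigl(\gamma^{-k}(x-y)\bigr).
\]
A term of level $k\ge1$ is supported in $B_{\gamma^{k-1}/16}(y)$. These balls are pairwise disjoint, and all terms of lower level are constant on each of them. Consequently, $R$ is $8$-Lipschitz, $|R|\le2$, and $R(x)=x$ on $\EC$. Outside $\EC$ the sum is locally finite, so $\rmD R$ has rank at most $1$ almost everywhere.

Fix smooth functions $\beta_1,\beta_2,\beta_3\ge0$ with integral $1$, supported in $(0,\frac13)$, $(\frac13,\frac23)$ and $(\frac23,1)$, respectively. Put $\mu=\ln20$ and $\sigma(\theta)=\gamma\exp(\mu\int_0^\theta\beta_3)$. For $(x,z,w)\in\R^m\times\R^m\times\mathbb{C}$ with $w=|w|\rme^{2\pi\mathrm{i}\theta}\ne0$ and $\theta\in[0,1)$, consider
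\begin{align*}
 \dot x&=-\beta_2(\theta)\,a(z)+\mu\beta_3(\theta)\,\sigma(\theta)R(x/\sigma(\theta)),\\
 \dot z&=\beta_1(\theta)\,a(x)-\mu\beta_3(\theta)\,z,\\
 \dot w&=(1-|w|^2+2\pi\mathrm{i})\,w.
\end{align*}
To the equation for $y=(x,z)$ we add the term $-\kappa(y-\Pi(y))$, where $\Pi$ is the nearest-point projection onto $B_3(0)$. For a sufficiently large absolute constant $\kappa$, the set $K=\{|y|\le4,\ \frac12\le|w|\le2\}$ is a trapping region. We cut off the vector field away from $K$.

Almost everywhere on $K$, the Jacobian is a sum of two matrices. The first one consists of the $y$-derivatives of $-\mu\beta_3z$ and $-\kappa(y-\Pi(y))$, and it is symmetric and negative semi-definite. The second one, $M$, has norm bounded by an absolute constant. Its $y$-columns have rank at most $1$, since at most one $\beta_j$ is nonzero at a time, and it has only two other columns. Hence $\rmD f+\rmD f\trn\preceq M+M\trn$, where the right-hand side has rank at most $6$. Every sum $\lambda_1+\dots+\lambda_d$ is thus at most $12\|M\|$, which gives \eqref{eq_lyap} with an absolute constant.

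Now start with $w=1$, $x\in\EC$ and $z\in\gamma\EC$, and let $p_0$ be the first digit of $x$. In the first third of the period, $z$ moves to $p_0+z\in\EC$. In the second third, $x$ moves to $x-p_0\in\gamma\EC$. In the last third, $x/\sigma(\theta)\in\EC$ is constant and $z$ contracts by the factor $\gamma$. The trajectory stays in $\{|y|\le3\}$, where the added term vanishes. So the time-one map acts on $\EC\times\gamma\EC$ by
\[
 (x,z)\mapsto\bigl(\gamma^{-1}(x-p_0),\,\gamma(p_0+z)\bigr).
\]
It has the full shift on $\PC$ as a factor, and hence $h_{\tp}\ge m\ge(n-3)/2$.
\end{proof}

\begin{remark}
The left-hand side of \eqref{eq_lyap} is a convex function of $\rmD f(x)$. In this example, the inequalities therefore hold at \emph{every} interior point of $K$, for all matrices in Clarke's generalized Jacobian. So passing to generalized Jacobians does not repair the bound.
\end{remark}

\section{Concluding remarks}\label{sec_concl}

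We have shown that, on a trapping region, the singular value formula gives the exact data-rate limit for all continuous piecewise smooth systems and for all Lipschitz systems of dimension at most three. For these systems, a piecewise affine metric of the kind sought in \cite{HKa} certifies a sufficient capacity once \eqref{eq_lyap} holds almost everywhere, with no condition on the switching surfaces. For general Lipschitz systems of dimension $n\ge4$, the supremum of the ratio between the true limit and the singular value rate is $n-2$.

We do not know the smallest dimension in which \eqref{eq_lyap} fails to imply $h_{\res}\le\Lambda/(2\ln2)$. It is at least four by Theorem \ref{thm_lyap} and finite by Theorem \ref{thm_false}. Discontinuous vector fields are not covered by our results. The positive entropy of certain discontinuous piecewise contractions \cite{KRy} suggests that they require additional terms.

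\end{document}
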